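\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{The law of the spike count does not determine an inner spike and slab model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inner spike and slab hNRMI model is a homogeneous normalized random measure with independent increments whose base measure gives weight $\zeta$ to one point. We ask whether the distribution of the number of observations at that point, known for every sample size, determines the model. The answer is classically negative for $\zeta=1/2$, and we prove that it is negative for every $\zeta\in(0,1)$. Arbitrarily close to any L\'evy density, in a weighted $L^1$ distance, we find two smooth positive L\'evy densities with logarithmic tails that induce: i) the same law of the spike count for all sample sizes, ii) mutually singular priors, and iii) different laws of the number of clusters for some sample size. For rational $\zeta$ we construct a continuum of such models, which also share the law of the whole sample up to any prescribed size. Consequently, the uniqueness theorem of Bj\"ornberg, Mailler, M\"orters and Ueltschi for Bernoulli convolutions of stick-breaking partitions has no analogue for subordinators. This settles the uniqueness part of a question posed by those authors.
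\end{abstract}

\maketitle

\section{Introduction}

A nonparametric prior is seldom chosen by inspecting its infinite-dimensional parameters. One looks instead at the distribution it induces on a few statistics about which something is known. When the sample space contains a distinguished value, such as a null effect or a baseline curve, the first statistic to consider is the number of observations that take this value. It is then useful to know how much of the prior has been fixed once the distribution of this number has been specified.

Let $x_0$ be the distinguished point of a Polish space $\X$, and let $P^*$ be a diffuse probability measure on $\X$. In the terminology of \citet{Can17}, an \textit{inner spike and slab} model is a discrete random probability measure $\tilde P$ whose locations are drawn from
\begin{equation}\label{eq:base}
P_0=\zeta\delta_{x_0}+(1-\zeta)P^*.
\end{equation}
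For a sample $X^{(n)}=(X_1,\ldots,X_n)$ from $\tilde P$, the \textit{spike count} $N_0^{(n)}$ is the number of observations equal to $x_0$, and $K_n$ is the number of distinct values. The Pitman--Yor case is treated in \citet{Can17}, and general species sampling sequences in \citet{Bas19}. \citet{Can21} study the case where $\tilde P$ is a homogeneous normalized random measure with independent increments (hNRMI). Their Theorem~4 expresses the law of $N_0^{(n)}$ in terms of the L\'evy density, and this law is one of their main tools for judging how informative the prior is. The question addressed here is whether their theorem can be strengthened to a characterization, that is, whether the laws of $N_0^{(n)}$, $n\ge1$, determine the hNRMI.

For $\zeta=1/2$ they do not. The Dirichlet process with unit mass and the $1/2$-stable hNRMI both give the arcsine law to $\tilde P(\{x_0\})$, a coincidence that goes back to L\'evy \citep[see][]{Pit18}. For $\zeta\ne1/2$, \citet{Ste19} asked whether the law of $\tilde P(\{x_0\})$, which is the Bernoulli($\zeta$) convolution of the random weights, determines the law of the ranked weights. \citet[Theorem~1.1]{Bjo20} proved that it does among stick-breaking weights with independent and identically distributed proportions. They also report a counterexample of Holroyd for unrestricted weights, obtained by perturbing the joint density of three of them, and they ask in their Question~1 whether their theorems have analogues for the normalized jumps of subordinators. These are the weights of hNRMIs. In the positive direction, the laws of the means of all simple functions do determine the law of the ranked weights \citep[Corollary~9]{Pit18}. We are not aware of an earlier pair of distinct hNRMIs with the same Bernoulli($\zeta$) convolution for any $\zeta\neq1/2$.

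We show that such pairs exist for every $\zeta\in(0,1)$, and that they can be found in every weighted $L^1$ neighbourhood of every L\'evy density. The two priors in a pair are mutually singular, so a single infinite sample tells them apart with probability one. Yet the record of which observations fall on the spike has exactly the same law under both. Our L\'evy densities have logarithmic tails, and we do not claim that the Dirichlet or the stable process itself belongs to such a pair when $\zeta\ne1/2$.

The starting idea is borrowed from phase retrieval. If the Fourier transform of a function is supported on well separated intervals, its phase can be changed on one of them without changing its autocorrelations up to a given order \citep{Cri81,Yel92}. For the same reason the identification lemma of \citet{Kot67} needs a nonvanishing characteristic function. For rational $\zeta$ it suffices to realize this device within the class of infinitely divisible Laplace transforms. For irrational $\zeta$ a non-integer power spreads the spectrum and the device is no longer exact. Most of our work goes into correcting the resulting error.

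Section~\ref{sec:nrmi} sets the notation and restates the problem on a logarithmic scale. Section~\ref{sec:main} gives the main theorem and its consequences, and Section~\ref{sec:rational} the stronger result available for rational weights. All proofs are collected in Section~\ref{sec:proofs}.

\section{Homogeneous normalized random measures and the mass of the spike}\label{sec:nrmi}

Let $\mathcal R$ be the set of measurable functions $\rho\ge0$ on $(0,\infty)$ with $\int\min(1,s)\rho(s)\dd s<\infty$ and $\int\rho(s)\dd s=\infty$. We equip it with the distance
\[
\Delta(\rho_1,\rho_2)=\int_0^\infty\min(1,s)\,|\rho_1(s)-\rho_2(s)|\dd s.
\]
Given $\rho\in\mathcal R$, let $\tilde\mu=\sum_jJ_j\delta_{Z_j}$, where the $J_j$ form a Poisson process with intensity $\rho$ and the $Z_j$ are independent draws from \eqref{eq:base}. The associated hNRMI is $\tilde P=\tilde\mu/\tilde\mu(\X)$ \citep{Reg03}. The usual total mass parameter is absorbed into $\rho$. One has
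\[
\E[\e^{-u\tilde\mu(A)}]=\e^{-P_0(A)\psi(u)},\qquad \psi(u)=\int_0^\infty(1-\e^{-us})\rho(s)\dd s.
\]
We write $W_\zeta=\tilde P(\{x_0\})$. The value $\zeta=0$ corresponds to a diffuse base measure.

It is convenient to pass to a logarithmic scale and set
\[
\Psi(x)=\psi(\e^x),\qquad \ell(x)=\e^{-x}\rho(\e^{-x}),\qquad G(x)=\exp(x-\e^x).
\]
Then $\Psi$ increases strictly from $0$ to $\infty$, and $\Psi'=\ell*G$. For $s>0$, let $Y_s$ denote a real random variable with survival function $\e^{-s\Psi}$.

\begin{proposition}\label{prop:red}
Let $\zeta\in(0,1)$ and $\rho_1,\rho_2\in\mathcal R$. The following are equivalent:
\begin{itemize}
\item[(i)] for every $n\ge1$, $N_0^{(n)}$ has the same law under $\rho_1$ and $\rho_2$;
\item[(ii)] $W_\zeta$ has the same law under $\rho_1$ and $\rho_2$;
\item[(iii)] the difference $Y_\zeta-Y_{1-\zeta}$ of independent variables has the same law under $\rho_1$ and $\rho_2$.
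\end{itemize}
\end{proposition}

Multiplying all jumps by a constant translates $\Psi$ and leaves $\tilde P$ unchanged. The problem is whether the law in (iii) can be preserved in a less trivial way.

\section{Main results}\label{sec:main}

We first specify the sense in which our models differ.

\begin{defin}
Two densities $\rho_1,\rho_2\in\mathcal R$ are \emph{separated} if both of the following hold for every common spike weight in $[0,1)$:
\begin{itemize}
\item[(a)] the ranked masses of the atoms of $\tilde P$ have mutually singular laws under $\rho_1$ and $\rho_2$;
\item[(b)] for some $n$, the law of $K_n$ under $\rho_1$ differs from its law under $\rho_2$.
\end{itemize}
\end{defin}

The masses in (a) are the limiting frequencies of the clusters of $(X_i)_{i\ge1}$. Separated densities therefore give mutually singular laws to $\tilde P$, to the sequence $(X_i)_{i\ge1}$, and to the partition of the integers that it generates.

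\begin{theorem}\label{thm:main}
Let $\zeta\in(0,1)$, $\rho_*\in\mathcal R$ and $\delta>0$. There exist separated, smooth and strictly positive $\rho_1,\rho_2\in\mathcal R$, with $\Delta(\rho_1,\rho_*)<\delta$ and $\Delta(\rho_2,\rho_*)<\delta$, whose inner spike and slab models with weight $\zeta$ give the same law to $N_0^{(n)}$ for every $n\geq1$.
\end{theorem}

In particular, restricting attention to a small $\Delta$-neighbourhood of the gamma, stable or inverse Gaussian L\'evy density does not restore uniqueness. Nor does it help to specify the prior variances of linear functionals, which are the subject of Proposition~1 of \citet{Can21}.

\begin{corollary}\label{cor:var}
The two models of Theorem~\ref{thm:main} give the same law to the sequence $(\mathbf 1\{X_i=x_0\})_{i\ge1}$, and the same mean and variance to $\int f\dd\tilde P$ for every $f\in L^2(P_0)$. Given $n\ge1$ and $\varepsilon>0$, they can be chosen so that under both the law of $X^{(n)}$ is within $\varepsilon$, in total variation, of its law under $\rho_*$.
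\end{corollary}

In the language of \citet{Bjo20}, the theorem reads as follows.

\begin{corollary}\label{cor:bern}
For every $p\in(0,1)$ there are two driftless subordinators whose ranked normalized jumps on $[0,1]$ have mutually singular laws and the same Bernoulli$(p)$ convolution.
\end{corollary}

The densities we construct satisfy $s\rho(s)\asymp1/\log(1/s)$ as $s\to0$, and $s\rho(s)$ decays like a power of $1/\log s$ as $s\to\infty$. Our method relies on compactly supported Fourier transforms on the logarithmic scale, which excludes gamma-like or stable-like small jumps. Whether uniqueness holds in those narrower classes for $\zeta\ne1/2$ is not decided here.

The proof adds to $\e^{-a\Psi}$, where $a=\min(\zeta,1-\zeta)$, a small wave of high frequency and phase $\theta$. The law in Proposition~\ref{prop:red}(iii) then depends only weakly on $\theta$. By adjusting the background and the envelope of the wave, we remove all of this dependence except for one real number $\beta(\theta)$. A continuous function on the circle takes equal values at some pair of antipodal points, and these two phases give the two models.

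\section{A notable special case: rational spike weights}\label{sec:rational}

When $\zeta$ is rational no adjustment is needed, every phase can be used, and much more than the spike count is preserved.

\begin{theorem}\label{thm:rational}
Let $q\ge2$ be an integer, $\rho_*\in\mathcal R$ and $\delta>0$. There exist pairwise separated, smooth and strictly positive $\rho_\theta\in\mathcal R$, $\theta\in[0,2\pi)$, with $\Delta(\rho_\theta,\rho_*)<\delta$, such that for every base measure \eqref{eq:base} the following do not depend on $\theta$:
\begin{itemize}
\item[(i)] the law of $(\tilde P(A_1),\ldots,\tilde P(A_k))$, for every measurable partition of $\X$ such that all $P_0(A_j)$ are multiples of $1/q$;
\item[(ii)] the law of $X^{(n)}$, for every $n\le q$.
\end{itemize}
In particular, if $q\zeta$ is an integer, the law of $N_0^{(n)}$ does not depend on $\theta$ for any $n\ge1$.
\end{theorem}

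The Laplace exponents of this family are
\[
\psi_\theta(u)=-q\log\big\{S_0(\log u)-\varepsilon\, S_0'(\log u)\cos(\omega\log u+\theta)\big\},
\]
for a suitable band-limited survival function $S_0$ and constants $\varepsilon,\omega>0$.

As an illustration, take $q=100$. The numerical study of \citet{Can21} uses at most $100$ observations and the positive weights $1/4$, $1/2$ and $3/4$. Any prior or posterior predictive summary based on at most $100$ observations in total is the same for all the mutually singular priors of Theorem~\ref{thm:rational}. At each of the three weights, so is the law of $N_0^{(n)}$ for every $n$.

\section{Proofs}\label{sec:proofs}

We write $\hat h(t)=\int\e^{-itx}h(x)\dd x$ and call the support of $\hat h$ the spectrum of $h$. We also set $h^\sharp(x)=\overline{h(-x)}$, so that the transform of $h^\sharp$ is the conjugate of $\hat h$. Note that $\hat G(t)=\Gamma(1-it)$ has no zeros. The letter $C$ denotes constants that may change from line to line.

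\subsection{Proof of Proposition~\ref{prop:red}}

Given $W_\zeta$, the count $N_0^{(n)}$ is binomial, and $\Pr(N_0^{(n)}=n)=\E[W_\zeta^n]$. Hence (i) and (ii) are equivalent.

Let $E$ be a standard exponential variable independent of $\tilde\mu$. If $P_0(A)=s>0$, then $\log\{E/\tilde\mu(A)\}$ is distributed as $Y_s$. This is the usual latent variable device for hNRMIs \citep{Jam09}. Applying it to $\{x_0\}$ and to its complement, with independent exponentials $E$ and $E'$, gives
\[
Y_\zeta-Y_{1-\zeta}\overset{d}{=}\log(E/E')+\log\{(1-W_\zeta)/W_\zeta\}.
\]
The two summands are independent, and the characteristic function of the first has no zeros. Hence (ii) and (iii) are equivalent. \qed

\subsection{Auxiliary results}\label{sec:aux}

Fix $\rho_*\in\mathcal R$, $\delta>0$ and $a\in(0,1/2]$, and let $r=(1-a)/a\ge1$. Define two weights by
\[
v(x)=(1+x)^{-3},\quad\lambda(x)=(1+x)^{-1}\quad(x\ge0),\qquad v(x)=\lambda(x)=(1-x)^{-r-2}\quad(x<0).
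\]
They satisfy
\begin{equation}\label{eq:moderate}
v(x+y)\le(1+|y|)^{r+2}v(x),\qquad\lambda(x+y)\le(1+|y|)^{r+2}\lambda(x).
\end{equation}
Thus convolution with a rapidly decreasing function preserves a bound by a multiple of $v$ or of $\lambda$.

Let $\B$ be the Banach space of continuous $h:\R\to\C$ with $\|h\|=\sup|h|/v<\infty$. Splitting the integral defining $h_1*h_2(x)$ at $x/2$ gives
\begin{equation}\label{eq:conv}
\|h_1*h_2\|\le2^{r+2}\big(\|h_1\|\,\|h_2\|_{L^1}+\|h_1\|_{L^1}\|h_2\|\big),
\end{equation}
so convolution is continuous on $\B$. Let $\B^\circ$ be the closure in $\B$ of the functions with compact support. It is a subalgebra, and consists of the continuous functions that are $o(v)$ at $\pm\infty$.

For a compact interval $I$, let $\B_I$ be the closed subspace of functions in $\B$ with spectrum in $I$. For entire $h$, put $\|h\|_{[b]}=\sup_{|y|\le b}\|h(\cdot+iy)\|$. Every $h\in\B_I$ equals $k*h$, where $\hat k\in C_c^\infty$ is $1$ on $I$. It is therefore entire, and by \eqref{eq:moderate}
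\begin{equation}\label{eq:bernstein}
\|h\|_{[b]}+\|h'\|_{[b]}\le C_{I,b}\|h\|,\qquad h\in\B_I.
\end{equation}

The first lemma is a weighted form of Wiener's lemma, proved by the argument of \citet{Bra75}.

\begin{lemma}\label{lem:wiener}
If $h\in\B^\circ$ and $\hat h$ has no zero in the compact interval $I$, there is $h_1\in\B^\circ$ with $\hat h\hat h_1=1$ on $I$.
\end{lemma}

\begin{proof}
Choose $\hat k_1\in C_c^\infty$ with $|1-\hat k_1\hat h|\le1/2$ on a neighbourhood of $I$. Choose $\hat k\in C_c^\infty$ supported in that neighbourhood, with $0\le\hat k\le1$ and $\hat k=1$ on $I$. Let $u=k-k*k_1*h$. The spectral radius of $u$ in $L^1$ is $\sup|\hat u|\le1/2$. By \eqref{eq:conv}, $\|u^{*2n}\|\le C\|u^{*n}\|\,\|u^{*n}\|_{L^1}$, so $\lim\|u^{*n}\|^{1/n}\le1/2$ as well. Take $h_1=k_1+k_1*\sum_{n\ge1}u^{*n}$.
\end{proof}

The second lemma provides an open set of functions, all of which come from L\'evy densities.

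\begin{lemma}\label{lem:real}
There are $\gamma>0$ and an entire function $S_*$, real on $\R$, with $\|S_*'\|_{[5]}<\infty$ and
\begin{equation}\label{eq:size}
|S_*(x+iy)|\asymp v(x)/\lambda(x),\qquad|S_*(x+iy)|\ge2\gamma v(x),\qquad x\in\R,\ |y|\le5,
\end{equation}
for which the following holds. Call $S$ \emph{admissible} if it is entire, real on $\R$, and $\|S-S_*\|_{[3]}<\gamma$. Every admissible $S$ equals $\e^{-a\Psi}$ on $\R$ for a smooth, strictly positive $\rho\in\mathcal R$ with $\Delta(\rho,\rho_*)<\delta$. Moreover, on $\R$,
\begin{equation}\label{eq:adm}
\ell\asymp\lambda,\qquad -S'\asymp v,\qquad S_*(x+1)\le S(x)\le S_*(x-1).
\end{equation}
\end{lemma}

\begin{proof}
In terms of $\ell$, the distance $\Delta$ is that of $L^1(\min(1,\e^{-x})\dd x)$. Approximate $\e^{-x}\rho_*(\e^{-x})$ within $\delta/3$ by a continuous $\ell_1>0$ that equals $2/(ax)$ near $+\infty$ and $\lambda(x)$ near $-\infty$. Let $\ell_2$ be the convolution of $\ell_1$ with a centred Gaussian density. By \eqref{eq:moderate} and dominated convergence, $\ell_2$ is within $\delta/3$ of $\ell_1$ when the variance is small. Also $\ell_2\asymp\lambda$ on $\R$, the function $\ell_2$ is entire, and $|\ell_2(x+iy)|\le C\lambda(x)$ for $|y|\le5$.

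Define $\Psi_2$ by $\Psi_2'=\ell_2*G$ and $\Psi_2(-\infty)=0$, and set $S_*=\e^{-a\Psi_2}$. The function $\Psi_2'$ obeys the same bounds as $\ell_2$, and $\Psi_2'(x)=2/(ax)+O(x^{-2})$ as $x\to\infty$. Hence $S_*\asymp v/\lambda$ and $-S_*'\asymp v$ on $\R$. Since $\Psi_2'$ is bounded for $|y|\le5$, the first relation in \eqref{eq:size} and the bound on $S_*'$ follow. The second relation holds for small $\gamma$.

Let $S$ be admissible and put $\varphi=-a^{-1}\{\log(S/S_*)\}'$. For $|y|\le3$ we have $|S/S_*-1|\le\min\{1/2,C\gamma\lambda(x)\}$. Cauchy's estimate then gives $|\varphi(x+iy)|\le C\gamma\lambda(x)$ for $|y|\le2$. The Poisson formula for this strip reads
\[
\varphi=\chi*\{\varphi(\cdot+2i)+\varphi(\cdot-2i)\},\qquad\chi(x)=\frac1{8\cosh(\pi x/4)},\qquad\hat\chi(t)=\frac1{2\cosh2t}.
\]
Since $2>\pi/2$, Stirling's formula shows that $\hat\chi(t)/\Gamma(1-it)$, which is holomorphic for $|\im t|\le1/2$, decays exponentially there. It is thus the transform of a real Schwartz function $k$ with $k*G=\chi$. The function
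\[
\ell_3=k*\{\varphi(\cdot+2i)+\varphi(\cdot-2i)\}
\]
is real and smooth, with $|\ell_3|\le C\gamma\lambda$ and $\ell_3*G=\varphi$.

For small $\gamma$, the function $\ell=\ell_2+\ell_3$ satisfies $\ell\asymp\lambda$ and is within $\delta/3$ of $\ell_2$. It defines an element of $\mathcal R$, whose $\Psi$ has derivative $\Psi_2'+\varphi=-a^{-1}(\log S)'$. Both $\Psi$ and $\log S$ vanish at $-\infty$, so $S=\e^{-a\Psi}$, and $-S'=a\Psi'S\asymp v$. The last part of \eqref{eq:adm} follows, for small $\gamma$, from $|S-S_*|\le\gamma v$ and $-S_*'\asymp v$.
\end{proof}

We write $f_S=-S'$. There are admissible functions with compact spectrum. Indeed, let $k$ be a real Schwartz function with integral $1$ and spectrum in $[-1,1]$, and let $k_T=Tk(T\cdot)$. By \eqref{eq:moderate}, $\|S_*(\cdot-y)-S_*\|_{[5]}\le|y|(1+|y|)^{r+2}\|S_*'\|_{[5]}$ for real $y$. Therefore
\begin{equation}\label{eq:approx}
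\|S_**k_T-S_*\|_{[5]}=O(1/T),
\end{equation}
while $S_**k_T$ is bounded on $\R$ and has spectrum in $[-T,T]$.

To tell models apart we measure the oscillations of their right tails. Fix a free ultrafilter on the integers $L\geq2$, and denote limits along it by $\operatorname{Lim}$. For $t\in\R$, $h\in\B$ and admissible $S$, define
\[
\Lambda_t(h)=\operatorname{Lim}\frac1{\log L}\int_1^L\e^{-itx}\frac{h(x)}{S_*(x)}\dd x,\qquad\kappa_t(S)=\Lambda_t(f_S).
\]
Since $v/S_*\asymp\lambda$, the functional $\Lambda_t$ is bounded on $\B$, and $\kappa_0(S)>0$. Moreover,
\begin{equation}\label{eq:Lambda}
\Lambda_{t+\omega}(\e^{i\omega x}h)=\Lambda_t(h),\qquad\Lambda_t(k*h)=\hat k(t)\Lambda_t(h)\quad(k\in\B^\circ).
\end{equation}
The first identity is immediate. For the second, suppose first that $k$ has compact support. As $x\to\infty$, $S_*(x-y)/S_*(x)\to1$ locally uniformly in $y$, so $(k*h)/S_*=k*(h/S_*)+o(1/x)$. A bounded shift of the interval $[1,L]$ changes the integral by $O(1)$, and the identity follows. It extends to $k\in\B^\circ$ by continuity.

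We record three consequences of \eqref{eq:Lambda}. If $h\in\B$ has compact spectrum, then $\Lambda_t(h')=it\Lambda_t(h)$. If $t$ lies outside the spectrum of $h$, then $\Lambda_t(h)=0$. Finally,
\begin{equation}\label{eq:nonzero}
\text{for }0<t<T,\quad\Lambda_t\text{ is not identically zero on the real elements of }\B_{[-T,T]}.
\end{equation}
To see \eqref{eq:nonzero}, take a Schwartz function $k$ with spectrum in $[-T,T]$ and $\hat k(t)=1$. Then $\Lambda_t(k*(\e^{itx}f_{S_*}))=\kappa_0(S_*)>0$, and either the real or the imaginary part of $k*(\e^{itx}f_{S_*})$ serves.

\begin{lemma}\label{lem:sep}
Let $S_1,S_2$ be admissible, let $t>0$ and let $j\ge2$ be an integer. If $\kappa_t(S_1)\kappa_t(S_2)\ne0$ and
\[
\frac{\kappa_{jt}(S_1)}{\kappa_t(S_1)^j}\ne\frac{\kappa_{jt}(S_2)}{\kappa_t(S_2)^j},
\]
then the corresponding L\'evy densities are separated.
\end{lemma}

\begin{proof}
Put $c_t(\ell)=\operatorname{Lim}\,(\log L)^{-1}\int_1^L\e^{-itx}\ell(x)\dd x$. We have $f_S/S_*=a\,\ell*G+o(1/x)$ as $x\to\infty$. Since $\ell$ is bounded and $G$ has a finite first moment, it follows that $\kappa_t(S)=a\Gamma(1-it)c_t(\ell)$. Thus $c_{jt}(\ell)/c_t(\ell)^j$ takes different values in the two models. This ratio is unchanged when $\ell$ is translated, so the two functions $\Psi$ are not translates of each other. Now fix $\zeta\in[0,1)$.

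(a) Choose integers $L_n$ with $\log L_n\ge n^2$ along which the averages defining $c_t(\ell)$ and $c_{jt}(\ell)$ converge to these values in both models. The points $y=-\log J$, where $J$ ranges over the jumps not located at $x_0$, form a Poisson process with intensity $(1-\zeta)\ell$. The sum of $\e^{-ity}$ over the points in $[1,L]$ has mean $(1-\zeta)\int_1^L\e^{-itx}\ell(x)\dd x$ and variance $O(\log L)$. By Chebyshev's inequality and the Borel--Cantelli lemma, this sum for $L=L_n$, divided by $\log L_n$, tends to $(1-\zeta)c_t(\ell)$ almost surely.

The number of points in $[L_n/2,2L_n]$ has bounded mean, so it is $o(\log L_n)$ almost surely. The limit is therefore unaffected by shifting the window by the random amount $\log\tilde\mu(\X)$, or by adding one point for the atom at $x_0$. With $p$ ranging over the masses of the atoms of $\tilde P$, we obtain
\[
V_t:=\lim_{n\to\infty}\frac1{\log L_n}\sum_{p:\,1\le-\log p\le L_n}p^{it}=(1-\zeta)\,\tilde\mu(\X)^{-it}c_t(\ell)\quad\text{a.s.},
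\]
and likewise with $jt$ in place of $t$. The statistic $V_{jt}/V_t^j$ is thus almost surely constant in each model, and the two constants differ.

(b) Suppose that the laws of $K_n$ agree for all $n$. Let $K_n^0$ be the number of distinct values under a diffuse base measure. A sample under \eqref{eq:base} is obtained by moving each of these values to $x_0$ independently with probability $\zeta$. The transition matrix from $K_n^0$ to $K_n$ does not depend on $\rho$, and it is triangular with positive diagonal. Hence the laws of $K_n^0$ agree too. Since $\E[W_s^n]=\E[s^{K_n^0}]$ \citep[Proposition~10]{Pit18}, Proposition~\ref{prop:red} shows that the laws of $Y_s-Y_{1-s}$ agree for all $s\in(0,1)$.

By \eqref{eq:adm}, $Y_s$ is integrable for $s>1/4$, and the difference $h$ between the two inverse functions $\Psi^{-1}$ satisfies $|h|\le2$. As $Y_s$ is distributed as $\Psi^{-1}(E/s)$, the difference between the two means of $Y_s$ is
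\[
D(s)=s\int_0^\infty\e^{-sy}h(y)\dd y.
\]
This function is holomorphic for $\re s>0$, satisfies $|D(s)|\le2|s|/\re s$, and obeys $D(s)=D(1-s)$ for $1/4<s<3/4$. It therefore extends to an entire function of at most linear growth, symmetric about $1/2$, which must be constant. By uniqueness of Laplace transforms $h$ is constant. The two functions $\Psi$ are then translates, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The case $\zeta=1/2$ is contained in Theorem~\ref{thm:rational}, whose proof uses only Proposition~\ref{prop:red} and Section~\ref{sec:aux}. Let then $a=\min(\zeta,1-\zeta)<1/2$, so that $r>1$. For admissible $S$, the survival functions of $Y_a$ and $Y_{1-a}$ are $S$ and $S^r$. Put
\[
w_S=rS^{r-1},\qquad g_S=w_Sf_S=-(S^r)',\qquad H_S(x)=\Pr(Y_a-Y_{1-a}>x)=\int S(x+y)g_S(y)\dd y.
\]
By Proposition~\ref{prop:red} and Lemma~\ref{lem:real}, it suffices to find two admissible functions that have the same $H_S$ and satisfy the hypothesis of Lemma~\ref{lem:sep}.

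Direct integration and an integration by parts give, for admissible $S$ and $U$,
\begin{equation}\label{eq:diff}
H_S(0)=\frac r{r+1},\qquad H_S-H_U=(S-U)*g_S^\sharp-f_U*(S^r-U^r)^\sharp.
\end{equation}
Let $\nu=v\,(v/\lambda)^{r-1}$, so that $w_Sv\asymp\nu$. Because $3<r+2<2r+1$,
\begin{equation}\label{eq:gain}
\nu(-x)=o(v(x))\quad\text{as }x\to\pm\infty.
\end{equation}
In particular, $h^\sharp\in\B^\circ$ whenever $h$ is continuous and $|h|\le C\nu$. This is the reason for the unequal tails of $v$.

\medskip\noindent\textit{Step 1: a band on which $\hat g_S$ has no zeros.}
By \eqref{eq:approx} there is an admissible $S_0$ with compact spectrum and $\|S_0-S_*\|_{[5]}<\gamma$. Let $T_0>0$ be the smallest number such that $f_{S_0}$ has spectrum in $[-T_0,T_0]$.

There exists $T\ge T_0$ with $\hat g_{S_0}(T)\ne0$. Otherwise $S_0^r$ would extend to an entire function $F$ of exponential type at most $T_0$. The identity $S_0F'=rS_0'F$ would give $|F|=|S_0|^r$ on $\C$. Then $S_0$, and hence $f_{S_0}$, would have type at most $T_0/r$. By the Paley--Wiener theorem this contradicts the choice of $T_0$.

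Fix such a $T$. Let $I=[-T,T]$, let $\mathcal E$ be the space of real elements of $\B_I$, and set
\[
\mathcal U=\{S\in S_0+\mathcal E:\ \|S-S_*\|_{[5]}<\gamma,\ \hat g_S\text{ has no zero in }I\}.
\]
The first constraint implies $|S/S_*-1|\le1/2$. Together with \eqref{eq:bernstein}, this shows that $g_S/\nu$ and $(S^r-S_0^r)/\nu$ depend smoothly on $S$ in the supremum norm, wherever that constraint holds. In particular $\mathcal U$ is open. We claim that it is not empty.

Let $Z$ be the zero set of $\hat g_{S_0}$ in $I$. It is compact and contains none of $0,\pm T$, and we may suppose it nonempty. For $t\in Z$, the derivative at $0$ of $\eta\mapsto\hat g_{S_0+\eta}(t)$ is $\eta\mapsto-it\,\widehat{w_{S_0}\eta}(t)$. This real-linear map sends $\mathcal E$ onto $\C$. Indeed, $\hat\eta(t)$ can be any complex number, and since $w_{S_0}(-\infty)=r$, the translates $\eta_n=\eta(\cdot+2\pi n/|t|)$ satisfy $\widehat{w_{S_0}\eta_n}(t)\to r\hat\eta(t)$.

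By compactness, one finite-dimensional subspace $\mathcal V\subset\mathcal E$ is mapped onto $\C$ for all $t\in Z$. The map $(\eta,t)\mapsto\hat g_{S_0+\eta}(t)$ is $C^1$, because $\int|x|\nu(x)\dd x<\infty$. Its zeros with $\eta\in\mathcal V$ small and $t\in I$ lie near $\{0\}\times Z$, so they lie on a $C^1$ manifold of dimension $\dim\mathcal V-1$. The projection of this manifold to $\mathcal V$ is Lebesgue null. Hence $S_0+\eta\in\mathcal U$ for almost every small $\eta\in\mathcal V$.

\medskip\noindent\textit{Step 2: the linearized problems.}
By \eqref{eq:diff}, the map $S\mapsto H_S-H_{S_0}$ is $C^1$ from $\mathcal U$ to $\mathcal E$, with derivative
\[
L_S\eta=\eta*g_S^\sharp-f_S*(w_S\eta)^\sharp.
\]
For $S\in\mathcal U$ we also consider the symmetric real-bilinear map
\[
B_S(\phi,\xi)=\xi*(w_S\phi)^\sharp+\phi*(w_S\xi)^\sharp,\qquad\phi,\xi\in\B_I.
\]
Call $\phi$ \emph{regular} if $\widehat{w_S\phi}$ has no zero in $I$. This is an open condition, and $f_S$ is regular.

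By Lemma~\ref{lem:wiener}, convolution with $(w_S\phi)^\sharp$ is invertible on $\B_I$ when $\phi$ is regular. Likewise, convolution with the real function $g_S^\sharp$ is invertible on $\mathcal E$. The map $\xi\mapsto(w_S\xi)^\sharp$ from $\B_I$ to $\B$ is compact, by \eqref{eq:bernstein}, \eqref{eq:gain} and the Arzel\`a--Ascoli theorem. Hence $L_S$ on $\mathcal E$, and $B_S(\phi,\cdot)$ on $\B_I$ for regular $\phi$, are real-linear Fredholm operators of index zero.

We use two standard facts \citep[Chapter~IV]{Kat76}. The dimension of the kernel of a Fredholm operator is upper semicontinuous, and the kernel varies continuously where its dimension is constant. Direct computation also gives
\begin{equation}\label{eq:trivial}
L_Sf_S=0,\qquad(L_S\eta)(0)=0,\qquad B_S(\phi,i\phi)=0,\qquad\im B_S(\phi,\xi)(0)=0.
\end{equation}

\medskip\noindent\textit{Step 3: choice of the background.}
Let $d\ge1$ be the minimum of $\dim\ker L_S$ over $\mathcal U$. It is attained on a nonempty open set. For $0<t<T$ we have $\kappa_t(S+\eta)=\kappa_t(S)-it\Lambda_t(\eta)$, so by \eqref{eq:nonzero} the zero set of $\kappa_t$ is closed and nowhere dense. By Baire's theorem we can fix $U\in\mathcal U$ such that $\dim\ker L_S=d$ for all $S$ near $U$, and
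\[
\kappa_t(U)\ne0\quad\text{for every rational }t\in(0,T).
\]

We first show that the theorem follows at once if $d\ge2$. Let $\Pi$ be a bounded projection onto the range of $L_U$. By the implicit function theorem, the solutions of $\Pi(H_S-H_U)=0$ near $U$ form a connected $C^1$ manifold of dimension $d$, with tangent space $\ker\Pi L_S$ at $S$. This space contains $\ker L_S$, which has the same dimension. The two coincide, so $H_S$ is constant on the manifold.

Take $\eta\in\ker L_U$ not proportional to $f_U$, and a curve $U_s=U+s\eta+o(s)$ in the manifold. The equation $L_U\eta=0$ and Lemma~\ref{lem:wiener} give $\eta=k*f_U$ for some $k\in\B^\circ$, which we may take real. If $\hat k$ were constant on $[0,T]$, it would be a real constant on $I$, which is excluded. Hence $\hat k$ takes different values at two rationals in $(0,T)$. Comparing them with a common submultiple, we find a rational $t>0$ and an integer $j\ge2$ with $jt<T$ and $\hat k(jt)\ne\hat k(t)$. By \eqref{eq:Lambda}, the logarithmic derivative of $\kappa_{jt}(U_s)/\kappa_t(U_s)^j$ at $s=0$ is
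\[
-ijt\{\hat k(jt)-\hat k(t)\}\ne0.
\]
Thus $U$ and $U_s$, for small $s\neq0$, form the required pair.

From now on we assume $d=1$. Let $\mathcal E_1$ be a closed complement of $\R f_U$ in $\mathcal E$. Since the index is zero, \eqref{eq:trivial} shows that
\begin{equation}\label{eq:iso1}
L_U:\mathcal E_1\to\{h\in\mathcal E:h(0)=0\}\quad\text{is an isomorphism.}
\end{equation}

\medskip\noindent\textit{Step 4: choice of the envelope.}
Write $B=B_U$, and let $M\phi$ be the restriction of $\widehat{w_U\phi}$ to $I$. The regular $\phi$ with $\Lambda_0(\phi)\ne0$ form an open set containing $f_U$. Let $\phi_1$ minimize $\dim\ker B(\phi,\cdot)$ over this set, so that the dimension is constant near $\phi_1$. We prove that
\begin{equation}\label{eq:kernel}
\ker B(\phi_1,\cdot)=i\R\phi_1.
\end{equation}

Let $\mathcal A$ be the set of restrictions to $I$ of the functions $\hat k$ with $k\in\B^\circ$. It is an algebra of continuous functions and contains the constants. For $m\in\mathcal A$ and $\phi\in\B_I$, let $m\cdot\phi\in\B_I$ be the function with transform $m\hat\phi$. Consider the real vector space
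\[
\mathcal M=\{m\in\mathcal A:\ M(m\cdot\phi_1)=\overline m\,M\phi_1\}.
\]
A function $\xi\in\B_I$ lies in $\ker B(\phi_1,\cdot)$ if and only if
\[
\hat\xi\,\overline{M\phi_1}+\hat\phi_1\,\overline{M\xi}=0\quad\text{on }I.
\]
If $m\in\mathcal M$, then $\xi=im\cdot\phi_1$ solves this equation, and $m=i\,\overline{M\xi}/\overline{M\phi_1}$. Conversely, if $\xi$ is a solution, the last formula defines an element $m$ of $\mathcal A$, by \eqref{eq:gain} and Lemma~\ref{lem:wiener}. It satisfies $im\cdot\phi_1=\xi$ and $M(m\cdot\phi_1)=-iM\xi=\overline m\,M\phi_1$. Thus $\mathcal M$ is isomorphic to the kernel, and in particular it is finite-dimensional.

We now show that $\mathcal M$ is closed under multiplication. For $m\in\mathcal A$ put $\Xi_m(h)=\im\int_Im\hat h$. Since $w_U$ is real, Plancherel's formula gives
\begin{equation}\label{eq:dual}
\Xi_m(B(\phi,\xi))=\im\int_I\{M(m\cdot\phi)-\overline m\,M\phi\}\,\overline{\hat\xi},\qquad\phi,\xi\in\B_I.
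\end{equation}
Hence $\Xi_m$ annihilates the range of $B(\phi,\cdot)$ if and only if $M(m\cdot\phi)=\overline m\,M\phi$.

Let $m_1,m_2\in\mathcal M$, put $\chi=im_2\cdot\phi_1$, and let $\xi\in\B_I$ be arbitrary. The kernel dimension is constant near $\phi_1$. So for small real $s$ there are $\chi_s\in\ker B(\phi_1+s\xi,\cdot)$ with $\chi_s\to\chi$ as $s\to0$. Since $\Xi_{m_1}$ annihilates the range of $B(\phi_1,\cdot)$,
\[
0=\Xi_{m_1}(B(\phi_1+s\xi,\chi_s))=s\,\Xi_{m_1}(B(\xi,\chi_s)).
\]
Divide by $s$ and let $s\to0$. By symmetry of $B$, we get $\Xi_{m_1}(B(\chi,\xi))=0$ for all $\xi$. Then \eqref{eq:dual} yields $M(m_1\cdot\chi)=\overline{m_1}\,M\chi$, that is,
\[
M(m_1m_2\cdot\phi_1)=\overline{m_1m_2}\,M\phi_1.
\]
So $m_1m_2\in\mathcal M$.

The powers of any $m\in\mathcal M$ are therefore linearly dependent, and $m$ takes finitely many values. As $m$ is continuous and $I$ is connected, $m$ is constant, and the definition of $\mathcal M$ forces the constant to be real. This proves \eqref{eq:kernel}.

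Let $\mathcal E_2$ be a closed real complement of $i\R\phi_1$ in $\B_I$. Since the index is zero, \eqref{eq:trivial} shows that
\begin{equation}\label{eq:iso2}
B(\phi_1,\cdot):\mathcal E_2\to\{h\in\B_I:\im h(0)=0\}\quad\text{is an isomorphism.}
\end{equation}

\medskip\noindent\textit{Step 5: adding the wave.}
Fix a rational $t_0\in(0,T)$. For a large integer $j$ and $\theta\in\R$, set
\[
\omega=jt_0,\qquad\varepsilon=\e^{-4\omega},\qquad e_\theta(x)=\e^{i(\omega x+\theta)}.
\]
For $(\eta,\xi)$ in a small closed ball about the origin of $\mathcal E_1\times\mathcal E_2$, independent of $j$, define
\[
R=U+\eta,\qquad\phi=\phi_1+\xi,\qquad S=R+2\varepsilon\re(e_\theta\phi).
\]
The entire extension of the last term has $\|\cdot\|_{[3]}$ at most $C\varepsilon\e^{3\omega}=C\e^{-\omega}$. Hence $S$ is admissible for large $j$. By \eqref{eq:diff},
\begin{equation}\label{eq:split}
H_S-H_U=\mathcal L+2\omega\varepsilon^2\re\big(i\e^{i\omega x}\mathcal H\big),
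\end{equation}
where
\[
\mathcal L=\eta*g_S^\sharp-f_U*(S^r-U^r)^\sharp,\qquad\mathcal H(x)=\frac1{i\omega\varepsilon}\int\phi(x+y)e_\theta(y)g_S(y)\dd y.
\]
Here $\mathcal L\in\mathcal E$ and $\mathcal H\in\B_I$, and $\theta$ enters \eqref{eq:split} only through these two functions. We claim that, in the norm of $\B$,
\begin{equation}\label{eq:limit}
\mathcal L=H_R-H_U+O(\omega\varepsilon),\qquad\mathcal H=\phi*(w_R\phi)^\sharp+O(1/\omega),
\end{equation}
uniformly in $\theta$ and on the ball. The same bounds hold for the first derivatives of the errors in $(\eta,\xi)$.

To prove the claim, use the exact decomposition
\begin{gather*}
g_S=i\omega\varepsilon\,w_R\overline{e_\theta\phi}+g_R-i\omega\varepsilon\,w_Re_\theta\phi+\varrho,\\
\varrho=w_R\Big\{\Big(1+\frac{2\varepsilon\re(e_\theta\phi)}R\Big)^{r-1}-1\Big\}f_S-2\varepsilon w_R\re(e_\theta\phi').
\end{gather*}
Since $v/R$ is bounded, we have $|\varrho|\le C\varepsilon\nu$, $|S^r-R^r|\le C\varepsilon\nu$ and $|g_S-g_R|\le C\omega\varepsilon\nu$. The estimate for $\mathcal L$ follows from \eqref{eq:conv}, \eqref{eq:diff} and \eqref{eq:gain}.

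Now insert the four terms of $g_S$ into $\mathcal H$, noting that $\int v(x+y)\nu(y)\dd y\le Cv(x)$. The first term gives exactly $\phi*(w_R\phi)^\sharp$, and the fourth gives $O(1/\omega)$. The second and third give
\[
\frac1{i\omega\varepsilon}\int\phi(x+y)e_\theta(y)g_R(y)\dd y-\int\phi(x+y)e_\theta(y)^2w_R(y)\phi(y)\dd y.
\]
By \eqref{eq:size}, $R$ has no zeros for $|\im y|\le5$, and $|R(y)|\asymp(v/\lambda)(\re y)$ there. Using \eqref{eq:bernstein}, we may move both contours to $\im y=5$. The two terms then have norms $O(\e^{-5\omega}/(\omega\varepsilon))$ and $O(\e^{-10\omega})$, and both are $O(\e^{-\omega})$.

Differentiation in $(\eta,\xi)$ either replaces a factor belonging to $\B_I$ by another such factor, or introduces a bounded quotient $h/R$ or $h/S$ with $h\in\B_I$. It removes none of the small factors $\varepsilon$, and it preserves holomorphy of the last two integrands. The same estimates therefore apply to the derivatives, and \eqref{eq:limit} is proved.

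\medskip\noindent\textit{Step 6: choice of the phases.}
Fix $k_0\in\mathcal E$ with $k_0(0)=1$, and define
\[
\Phi_{j,\theta}(\eta,\xi)=\big(\mathcal L-\mathcal L(0)k_0,\ \mathcal H-i\{\im\mathcal H(0)\}k_0\big).
\]
This map takes values in the product of the target spaces in \eqref{eq:iso1} and \eqref{eq:iso2}. By \eqref{eq:limit}, as $j\to\infty$ it converges in $C^1$, uniformly in $\theta$, to
\[
\Phi(\eta,\xi)=\big(H_R-H_U,\ \phi*(w_R\phi)^\sharp\big).
\]
The derivative $A$ of $\Phi$ at the origin is block triangular, with diagonal blocks \eqref{eq:iso1} and \eqref{eq:iso2}, so it is invertible. If the ball is small enough and $j$ is large, the map
\[
z\mapsto z-A^{-1}\{\Phi_{j,\theta}(z)-\Phi(0)\}
\]
is a contraction of the ball into itself, uniformly in $\theta$. Its fixed point $(\eta_\theta,\xi_\theta)$ is continuous and $2\pi$-periodic in $\theta$, and has norm $O(1/\omega)$. The first component of the fixed point equation and \eqref{eq:limit} give $\|H_R-H_U\|=O(\omega\varepsilon)$. By \eqref{eq:iso1}, this yields the sharper bound $\|\eta_\theta\|=O(\omega\varepsilon)$.

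Let $S_\theta$ be the admissible function corresponding to the fixed point. For this function,
\[
\mathcal L=\alpha(\theta)k_0,\qquad\mathcal H=\phi_1*(w_U\phi_1)^\sharp+i\beta(\theta)k_0,
\]
where $\alpha$ and $\beta$ are real, continuous and $2\pi$-periodic. The function $\beta(\theta)-\beta(\theta+\pi)$ takes opposite values at $0$ and $\pi$, so it vanishes at some $\theta$. For this $\theta$, \eqref{eq:split} gives
\[
H_{S_\theta}-H_{S_{\theta+\pi}}=\{\alpha(\theta)-\alpha(\theta+\pi)\}k_0.
\]
The left-hand side vanishes at $0$ by \eqref{eq:diff}, and $k_0(0)=1$. Hence $H_{S_\theta}=H_{S_{\theta+\pi}}$.

It remains to check the hypothesis of Lemma~\ref{lem:sep}. For large $j$, the intervals $I$, $\omega+I$ and $-\omega+I$ are disjoint. By \eqref{eq:Lambda} and its consequences, uniformly in $\theta$,
\[
\kappa_{t_0}(S_\theta)=\kappa_{t_0}(U)+O(\omega\varepsilon),\qquad\kappa_{jt_0}(S_\theta)=-i\omega\varepsilon\,\e^{i\theta}\{\Lambda_0(\phi_1)+O(1/\omega)\}.
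\]
Here $\kappa_{t_0}(U)\ne0$, $\Lambda_0(\phi_1)\ne0$ and $j\omega\varepsilon\to0$. The quotient of the values of $\kappa_{jt_0}/\kappa_{t_0}^j$ at $S_{\theta+\pi}$ and at $S_\theta$ therefore tends to $-1$. Lemma~\ref{lem:sep} applies for large $j$, and the proof is complete. \qed

\subsection{Proof of Corollary~\ref{cor:var}}

By Proposition~\ref{prop:red}, $W_\zeta$ has the same law in both models, and it is the directing variable of the sequence of indicators. The mean of $\int f\dd\tilde P$ is $\int f\dd P_0$. Its variance is $p\operatorname{var}_{P_0}(f)$, where $p=\E[\sum_jJ_j^2/\tilde\mu(\X)^2]$. Taking $f$ to be the indicator of $\{x_0\}$ shows that $p$ is the same in both models.

For the last claim, let $\tau_j=(-1)^{j-1}\psi^{(j)}$. Under a diffuse base measure, a given partition of $\{1,\ldots,n\}$ with block sizes $n_1,\ldots,n_k$ has probability
\begin{equation}\label{eq:eppf}
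\frac1{\Gamma(n)}\int_0^\infty u^{n-1}\e^{-\psi(u)}\prod_{l=1}^k\tau_{n_l}(u)\dd u;
\end{equation}
see \citet{Jam09}. As $\Delta(\rho,\rho_*)\to0$, the integrand converges pointwise. The probabilities sum to one over all partitions, for each $\rho$ and for $\rho_*$, so Fatou's lemma shows that each of them converges. The law of $X^{(n)}$ is obtained by assigning independent draws from $P_0$ to the blocks, so it converges in total variation. It suffices to take $\delta$ small. \qed

\subsection{Proof of Corollary~\ref{cor:bern}}

Apply Theorem~\ref{thm:main} with $\zeta=p$, and take the subordinators with L\'evy densities $\rho_1$ and $\rho_2$. The Bernoulli($p$) convolution is the law of $W_p$. Mutual singularity is property (a) of separated densities at spike weight zero. \qed

\subsection{Proof of Theorem~\ref{thm:rational}}

Use Section~\ref{sec:aux} with $a=1/q$. By \eqref{eq:approx}, there is an admissible $S_0$ with spectrum in some interval $[-T,T]$. Let $t=T/2$. By \eqref{eq:nonzero}, after a small perturbation with spectrum in the same interval, we may assume $\kappa_t(S_0)\ne0$. Put $f=f_{S_0}$, $j=2q+1$ and $\omega=jt>qT$. For small $\varepsilon>0$, all the functions
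\[
S_\theta(x)=S_0(x)+\varepsilon f(x)\cos(\omega x+\theta)
\]
are admissible. Let $\rho_\theta$ be their L\'evy densities. By \eqref{eq:Lambda} and its consequences,
\[
\kappa_t(S_\theta)=\kappa_t(S_0),\qquad\kappa_{jt}(S_\theta)=-\tfrac12\,i\omega\varepsilon\,\e^{i\theta}\kappa_0(S_0).
\]
Lemma~\ref{lem:sep} shows that the $\rho_\theta$, $\theta\in[0,2\pi)$, are pairwise separated.

Let $x_1,\ldots,x_q$ be real numbers and let $d_1,\ldots,d_q\ge0$ be orders of differentiation, not all zero. We claim that
\begin{equation}\label{eq:corr}
\int\prod_{l=1}^qS_\theta^{(d_l)}(x+x_l)\dd x\quad\text{does not depend on }\theta.
\end{equation}
The integrand has the form $\sum_{|m|\le q}\e^{im\theta}\e^{im\omega x}h_m(x)$, with $h_m$ independent of $\theta$. Each $h_m$ is a linear combination of products of $q$ bounded functions with spectrum in $[-T,T]$, and at least one factor in each product is integrable. So $h_m$ is integrable, with spectrum in $[-qT,qT]$. Since $\omega>qT$, the terms with $m\ne0$ integrate to zero, which proves \eqref{eq:corr}.

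(i) Let $\mu_1,\ldots,\mu_q$ be independent variables with Laplace transform $\e^{-\psi_\theta/q}$. Let $E_1,\ldots,E_q$ be standard exponentials, independent of each other and of the $\mu_l$. The variables $Y^{(l)}=\log(E_l/\mu_l)$ are independent with density $-S_\theta'$. The joint density of $(Y^{(l)}-Y^{(q)})_{l<q}$ is, up to sign, an integral of the form \eqref{eq:corr}, so it does not depend on $\theta$.

The characteristic function of $(\log(E_l/E_q))_{l<q}$ is a product of gamma functions and has no zeros. Hence the law of $(\mu_l/\mu_q)_{l<q}$ does not depend on $\theta$, and neither does the law of $(\mu_1,\ldots,\mu_q)/\sum_l\mu_l$. The vector in (i) is distributed as a vector of sums over disjoint groups of these coordinates. The statement on $N_0^{(n)}$ follows by taking $A_1=\{x_0\}$ and using Proposition~\ref{prop:red}.

(ii) It suffices to treat the probabilities \eqref{eq:eppf}. With $u=\e^x$, the function $u^m\tau_m(u)$ is a fixed linear combination of $\Psi',\ldots,\Psi^{(m)}$. Since $\Psi=-q\log S_\theta$, it is a fixed polynomial of degree at most $m$, without constant term, in the ratios $S_\theta^{(d)}/S_\theta$, $d\ge1$. Also $\e^{-\Psi}=S_\theta^q$. For $n\le q$, therefore, \eqref{eq:eppf} is a fixed linear combination of integrals of the form \eqref{eq:corr}, and it does not depend on $\theta$. \qed

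\end{document}
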